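# An Exact Worst-Case Threshold for Nonlinear Filtering with Intermittent Measurements: EKF Covariance and Optimal Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear plants whose state Jacobian lies everywhere in a compact convex set. They are observed by linear sensors over finitely many channels, with Bernoulli or stationary Markov losses independent of the noise and initial state. For two Bernoulli channels, Maer et al. gave a sufficient condition for boundedness of the extended Kalman filter (EKF) covariance, a matrix that need not reflect the true error. For every $q>0$ we give one condition that is necessary and sufficient, in the worst case over plants and feedback inputs, for two properties: a bounded $q$th moment of the EKF covariance, and a bounded $2q$th moment of the true error of the optimal estimator. The error bound is global and needs only bounded $2q$th moments of the noise and initial state. It concerns the optimal estimator, not the EKF estimate. For Bernoulli channels, the admissible rates form a convex set in logarithmic coordinates, and for polytopes they are characterized by a hierarchy of linear matrix inequalities (LMIs).

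## I. Introduction

When measurements travel over lossy links, a basic question is how many packets an estimator can afford to lose. For linear Gaussian plants the Kalman covariance answers it, being the error covariance of the best estimator. For nonlinear plants the question splits in two: whether the matrix propagated by the EKF stays bounded, and whether the state can actually be estimated.

We address both questions in an extension of the setting of Maer et al. [1], where a plant with Jacobians in a polytope is observed over two lossy channels. Their motivating example is an underwater vehicle that combines onboard sensors with occasional position fixes.

For linear time-invariant plants, a critical arrival rate was found in [2] and a critical curve for two channels in [3]. Exact thresholds followed in [4], [5], and in [6] for random measurement equations, apart from the boundary case. Sufficient conditions for deterministic time-varying plants appear in [7].

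For nonlinear plants, sufficient conditions for the single-channel EKF are given in [8], [9]. The error bound of [8] requires small noise and a small initial error. Necessary conditions for a class of observers are derived from Lyapunov exponents in [10]. Without losses, incremental detectability yields globally stable estimators [11]. The closest work is [1], whose Theorem 1 bounds an averaged Riccati iteration under a common quadratic condition. That condition is only sufficient, and the theorem does not address the true error.

Our first step is to define a growth rate $\rho_q$, related to the joint spectral radius [12], for linearized trajectories that escape detection. We show that $\rho_q<1$ characterizes worst-case boundedness of the covariance when the Jacobians depend on the arrivals, as they do in an EKF.

The main contribution is that *the same condition characterizes the true error of the optimal estimator*, in the worst case over plants with Jacobians in a compact convex set. We know of no earlier exact condition for global nonlinear estimation under packet loss. The difficulty is that $\rho_q$ compares the state with one alternative trajectory at a time. A nonlinear plant can fold the state space and create exponentially many alternatives, so a union bound would shift the threshold. We avoid this by tracking lists of candidates at many spatial scales. The lists are in the spirit of list decoding [13], and averaging over dyadic scales is a familiar device in fractal geometry [14].

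Section II contains the analysis, Section III treats the choice of arrival rates, Section IV gives examples, and Section V concludes.

## II. Analysis of Stochastic Multi-Channel Filtering

Consider the plant
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad y_{k,i}=C_ix_k+v_{k,i},\quad i=1,\dots,m, \tag{1}$$
with $x_k\in\mathbb R^n$. The map $f$ is Borel and continuously differentiable in $x$, and $\partial f/\partial x$ lies everywhere in a compact convex set $\mathcal A$. We call this a plant *of class $\mathcal A$*. In [1], the input is additive and $m=2$. Let $C$ stack the $C_i$, and put $\bar a=\max(1,\max_{\mathcal A}\|A\|)$.

The pattern $\gamma_k\in\{0,1\}^m$ marks the channels that deliver at time $k$. A superscript $\gamma$ selects the corresponding blocks, as in $C^\gamma$. The patterns form a stationary Markov chain with transition probabilities $p(\gamma,\gamma')$. We discard patterns of probability zero and let $p_*>0$ be the smallest stationary probability. In the *Bernoulli case*, all $\gamma_{k,i}$ are independent and $\mathbb P(\gamma_{k,i}=1)=\lambda_i$.

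The chain is independent of $\zeta=(x_0,(w_k),(v_k))$, whose law is otherwise arbitrary. Let $\mathcal Y_k$ be generated by the patterns and delivered measurements before time $k$, and $\mathcal F_k$ by $\zeta,\gamma_0,\dots,\gamma_{k-1}$. Thus $\mathcal F_k$ contains $\mathcal Y_k$ and all past and future noise. The input $u_k$ is any $\mathcal Y_{k+1}$-measurable feedback.

An EKF with tuning matrices $Q,R>0$ and deterministic initialization uses $A_k=\frac{\partial f}{\partial x}(\hat x_{k|k},u_k)$. Its predicted covariance obeys
$$P_{k+1}=A_kU_{\gamma_k}(P_k)A_k^\top+Q,\quad U_\gamma(X)=\min_K\big\{(I+KC^\gamma)X(I+KC^\gamma)^\top+KR^\gamma K^\top\big\}. \tag{2}$$
The minimum is in the semidefinite order, and $U_\gamma(X)=X$ if nothing arrives. Let $\kappa$ be the smallest eigenvalue of $Q$.

Fix $q>0$. The *optimal error* and the noise level are
$$e_k=\inf_{\hat x\ \mathcal Y_k\text{-measurable}}\mathbb E|x_k-\hat x|^{2q},\qquad \sigma=\sup_k\mathbb E(|w_k|+|v_k|)^{2q}.$$
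For $q=1$, $e_k$ is the mean-square error of the conditional mean. Constants below never depend on $f$, the input, the law of $\zeta$, or $k$.

*Remark 1.* The matrix $A_k$ depends on $\gamma_k$ and is correlated with $P_k$. The usual Jensen argument, which bounds $\mathbb EP_k$ by the averaged Riccati iteration, therefore does not apply. We work with (2) directly.

A sequence $A_k\in\mathcal A$ is *causal* if $A_k$ is $\mathcal F_{k+1}$-measurable. It is a *strategy* if $A_k$ depends only on $\gamma_0,\dots,\gamma_k$. A solution of $z_{k+1}=A_kz_k$ is *hidden* on $[s,t)$ if $C^{\gamma_k}z_k=0$ for $s\le k<t$. Define $W_0(z,\gamma)=|z|^{2q}$ and
$$\bar W_N(z,\gamma)=\sum_{\gamma'}p(\gamma,\gamma')W_N(z,\gamma'),\qquad W_{N+1}(z,\gamma)=\mathbf 1\{C^\gamma z=0\}\max_{A\in\mathcal A}\bar W_N(Az,\gamma). \tag{3}$$
These functions are upper semicontinuous and homogeneous of degree $2q$ in $z$, so the maxima are attained. The numbers $b_N=\max_{\gamma,|z|=1}W_N(z,\gamma)$ are submultiplicative, and we set
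$$\rho_q=\lim_Nb_N^{1/N}=\inf_Nb_N^{1/N}.$$
By backward induction, every causal sequence and every $\mathcal F_s$-measurable $z_s$ satisfy
$$\mathbb E\big[|z_t|^{2q}\,\mathbf 1\{z\text{ hidden on }[s,t)\}\mid\mathcal F_s\big]\le b_{t-s}|z_s|^{2q}. \tag{4}$$

The main theorem rests on six lemmas: two on the covariance and four on the error.

### A. The covariance

**Lemma 1.** *If $\rho_q<1$, there are $c$ and $r\in(0,1)$ such that (2), driven by any causal sequence from any $\mathcal F_k$-measurable $P_k\ge0$, satisfies*
$$\mathbb E[\|P_{k+N}\|^q\mid\mathcal F_k]\le c\,(1+r^N\|P_k\|^q),\qquad N\ge0.$$

*Proof.* Fix a strategy and write $\Phi_{t,s}=A_{t-1}\cdots A_s$. Let $O$ stack the matrices $C^{\gamma_k}\Phi_{k,0}$, $k<N$, and let $\Pi$ be the orthogonal projector onto $\ker O$. As in the time-invariant analysis of [6], we follow the unobserved subspace:
$$V_0=\mathbb R^n,\qquad V_{k+1}=A_k(V_k\cap\ker C^{\gamma_k}).$$
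Call $k$ a *cut* if $V_k\not\subset\ker C^{\gamma_k}$. Each cut lowers the dimension, so there are at most $n$ cuts.

Put $Z_{s,t}=\|\Phi_{t,s}|_{V_s}\|^{2q}\,\mathbf 1\{\text{no cut in }[s,t)\}$, which is $\mathcal F_t$-measurable. Without a cut, every solution starting in $V_s$ is hidden. Applying (4) to an orthonormal basis of $V_s$ gives $\mathbb E[Z_{s,t}\mid\mathcal F_s]\le n^{q+1}b_{t-s}$.

A solution starting in $\ker O$ stays in $V_k$ up to time $N$. If the cuts in $[0,N)$ are $t_1<\dots<t_d$, and $t_0=-1$, $t_{d+1}=N$, it follows that
$$\|\Phi_{N,0}\Pi\|^{2q}\le\bar a^{2qd}\prod_{j=0}^dZ_{t_j+1,t_{j+1}}.$$
Sum over the at most $(N+1)^n$ possible sets of cuts, and take conditional expectations from the last factor to the first. For $r_0\in(\rho_q,1)$ this gives $\mathbb E\|\Phi_{N,0}\Pi\|^{2q}\le c'(N+1)^nr_0^N$ for all strategies. Fix $N$ making this less than $p_*/2$.

Let $P_N(X)$ be the solution of (2) with $P_0=X$. By (2), it is nondecreasing in $X$, and $P_N(\tau I)/\tau$ is nonincreasing in $\tau$. For fixed arrivals, $P_N(\tau I)$ is the least error covariance of a linear predictor for the linear system with matrices $A_k$. Applying $\Phi_{N,0}O^\dagger$ to the stacked measurements gives error covariance $\tau\Phi_{N,0}\Pi\Phi_{N,0}^\top$ plus a term independent of $\tau$. Hence, for each strategy,
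$$\mathbb E\|P_N(\tau I)/\tau\|^q<p_*/2$$
for large $\tau$. The left side is continuous on the compact set of strategies of length $N$ and is monotone in $\tau$. So one $\tau$ serves all strategies.

Given $\mathcal F_k$, a causal sequence is a strategy in the future arrivals, whose law is at most $1/p_*$ times the stationary law. Since $P_k\le\max(\|P_k\|,\tau)I$,
$$\mathbb E[\|P_{k+N}\|^q\mid\mathcal F_k]\le\tfrac12(\|P_k\|^q+\tau^q).$$
Iterate, using $\|P_{k+1}\|\le\bar a^2\|P_k\|+\|Q\|$ at intermediate times. ∎

**Lemma 2.** *If $\rho_q\ge1$, some strategy gives $\sup_k\mathbb E\|P_k\|^q=\infty$ for every $P_0\ge0$.*

*Proof.* Take $P_0=0$ and suppose that $\mathbb E\|P_k\|^q$ is bounded over all strategies and times. Choose $\tau$ so that $\mathbb P(\|P_k\|>\tau)\le p_*/2$ always holds. Put $\epsilon=\kappa^qp_*/2$.

For each $l$ we have $b_l\ge1$. By stationarity, every pattern is entered from some pattern with transition probability at least $p_*$. So there are a pattern $\gamma^{(l)}$ and a vector $z^{(l)}$ with $|z^{(l)}|^2=\kappa$ and $\bar W_l(z^{(l)},\gamma^{(l)})\ge2\epsilon$.

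Fix $N$. Starting from $z_0=0$, we build a strategy and vectors $z_k$, depending on $\gamma_0,\dots,\gamma_{k-1}$, with $P_k\ge z_kz_k^\top$. At time $k$, put $l=N-k-1$ and let $A_k$ maximize $\bar W_l(Az_k,\gamma_k)$. Set $z'=\mathbf 1\{C^{\gamma_k}z_k=0\}A_kz_k$. Since $I+KC^\gamma$ fixes $\ker C^\gamma$, (2) gives $P_{k+1}\ge z'z'^\top+\kappa I$. Let $z_{k+1}$ maximize $\bar W_l(z,\gamma_k)$ subject to $zz^\top\le z'z'^\top+\kappa I$.

The gain $g_k=\bar W_l(z_{k+1},\gamma_k)-\bar W_l(z',\gamma_k)$ is nonnegative. Because $\bar W_l(z',\gamma_k)=W_{l+1}(z_k,\gamma_k)$, the expected gains telescope to $\mathbb E|z_N|^{2q}=\sum_{k<N}\mathbb Eg_k$.

With probability at least $p_*/2$, we have $\gamma_k=\gamma^{(l)}$ and $|z'|^2\le\tau$. On that event there are two cases:

- If $\bar W_l(z',\gamma_k)\le\epsilon$, the candidate $z^{(l)}$ shows that $g_k\ge\epsilon$.
- Otherwise, the candidate $(1+\kappa/|z'|^2)^{1/2}z'$ shows that $g_k\ge\epsilon((1+\kappa/\tau)^q-1)$.

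Thus $\mathbb E\|P_N\|^q$ is at least a positive constant times $N$, a contradiction.

So for each $j$ some finite strategy ends with a moment above $j$. Play these strategies in succession. Stationarity and monotonicity of (2) finish the proof. ∎

### B. The estimation error

Throughout this subsection, $\rho_q<1$ and $e_0,\sigma<\infty$. Consider a block of times $[k,k+L)$ and a candidate state $\xi\in\mathbb R^n$. Run the model with the actual inputs: $\xi_k=\xi$ and $\xi_{t+1}=f(\xi_t,u_t)$. Define the endpoint, the misfit, and the total noise by
$$\varphi(\xi)=\xi_{k+L},\qquad J(\xi)=\sum_{t=k}^{k+L-1}|y_t^{\gamma_t}-C^{\gamma_t}\xi_t|,\qquad \nu=\sum_{t=k}^{k+L-1}(|w_t|+|v_t|).$$
The functions $\varphi$ and $J$ are known from $\mathcal Y_{k+L}$, while $x_k$ and $\nu$ are $\mathcal F_k$-measurable. With $\Lambda=(1+\|C\|)\bar a$, the Lipschitz bound on $f$ gives
$$\max\{|x_{k+L}-\varphi(\xi)|,\ J(\xi)\}\le\Lambda^L(|x_k-\xi|+\nu). \tag{5}$$

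A candidate that is chosen in advance and fits the data does much better than (5).

**Lemma 3.** *There are $c_0$ and $\delta\in(0,1)$, independent of $L$, such that for every $\mathcal F_k$-measurable $\xi$,*
$$|x_{k+L}-\varphi(\xi)|\le G(\xi)\big(\delta^L|x_k-\xi|+J(\xi)+\nu\big),\qquad\mathbb E[G(\xi)^{2q}\mid\mathcal F_k]\le c_0, \tag{6}$$
*where $G$ is a jointly measurable random function.*

*Proof.* The difference $z_t=x_t-\xi_t$ satisfies $z_{t+1}=A_tz_t+w_t$, where $A_t=\int_0^1\frac{\partial f}{\partial x}(\xi_t+sz_t,u_t)\,ds$. These matrices lie in $\mathcal A$ by convexity, and they are causal.

Take $c,r$ from Lemma 1 for $Q=I$, $R=I$, and put $\delta=r^{1/(2q)}$. Run (2) along $A_t$ from $P_k=\delta^{-2L}I$, and let $G(\xi)=\|P_{k+L}\|^{1/2}$. The moment bound holds with $c_0=2c$. The identity $U_\gamma(X)^{-1}=X^{-1}+(C^\gamma)^\top C^\gamma$ and the Cauchy–Schwarz inequality give
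$$z_{t+1}^\top P_{t+1}^{-1}z_{t+1}\le z_t^\top P_t^{-1}z_t+|C^{\gamma_t}z_t|^2+|w_t|^2.$$
Sum over the block, take square roots, and use $|C^{\gamma_t}z_t|\le|y_t^{\gamma_t}-C^{\gamma_t}\xi_t|+|v_t|$. ∎

The moment bound in (6) does not apply to the best-fitting candidate, which depends on the arrivals in the block. We therefore keep several candidates at several scales.

We use half-open dyadic cubes in $\mathbb R^n$, each having $2^n$ children. A *ladder* of height $M$ and size $\ell$ consists of families $\mathcal L_1,\dots,\mathcal L_M$ of such cubes, with two properties:

- $|\mathcal L_j|\le\ell_j:=2^{(n+1)j}\ell$;
- $\mathcal L_{j+1}$ contains all children of the cubes in $\mathcal L_j$.

The ladder *covers* $x$ if some cube of $\mathcal L_1$ contains $x$. In that case let $D_j$ be the smallest cube of $\mathcal L_j$ containing $x$, and $s_j$ its side. Then $s_1>\dots>s_M$. The *precision* at $x$ is $S=(s_1\cdots s_M)^{1/M}$.

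For a block length $L$, put
$$T=(\sqrt n+1)\Lambda^L,\qquad h=\lceil\log_2(T/\delta^L)\rceil,\qquad\beta=4\cdot3^n(h+2).$$
Note that $\beta=O(L)$. The next lemma is the key step: precision improves exponentially in $L$, while size grows only by the factor $\beta$.

**Lemma 4.** *There is $c_1$ such that, for every $L$, some height $M$ has the following property. Take a $\mathcal Y_k$-measurable ladder of size $\ell$. Let $\Omega\in\mathcal F_k$ be an event on which it covers $x_k$ and $\nu\le2^{-h}s_M$, with $\mathbb E[S^{2q}\mathbf 1_\Omega]<\infty$. Then some $\mathcal Y_{k+L}$-measurable ladder of size $\beta\ell$ covers $x_{k+L}$ on $\Omega$, with precision $S^+$ satisfying*
$$\mathbb E[(S^+)^{2q}\mathbf 1_\Omega]\le c_1\delta^{2qL}\,\mathbb E[S^{2q}\mathbf 1_\Omega].$$
*Its smallest side is at least $2^{-M}\delta^L$ times that of the given ladder.*

*Proof.* We may assume $\mathbb P(\Omega)>0$. Let $\tilde{\mathbb P}$ have density proportional to $S^{2q}\mathbf 1_\Omega$. This density is $\mathcal F_k$-measurable, so (6) also holds under $\tilde{\mathbb P}$. By the inequality of arithmetic and geometric means, it suffices to achieve
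$$\frac1M\sum_{j=1}^M\tilde{\mathbb E}(s_j^+/s_j)^{2q}\le c_1\delta^{2qL}. \tag{7}$$
Take regular versions of the conditional laws
$$\mu=\tilde{\mathbb P}(x_k\in\cdot\mid\mathcal Y_k),\qquad\mu_j(D)=\tilde{\mathbb P}(D_j=D\mid\mathcal Y_k),\qquad\mu_j^+(D)=\tilde{\mathbb P}(D_j=D\mid\mathcal Y_{k+L}).$$

*Step 1: classifying cubes.* For a cube $D$ of side $s$ with $\mu(D)>0$, let $D^\circ=\{\xi\in D:J(\xi)\le\delta^Ls\}$. Call $D$ *good* if $\mu(D^\circ)\ge\mu(D)/2$. Call it *bad* if it is not good and $J\le Ts$ throughout $D$. Separately, call $D\in\mathcal L_j$ *heavy at level $j$* if $\mu_j^+(D)\ge2^{nh}/\ell_j$. All three properties are determined by $\mathcal Y_{k+L}$. By (5), each $D_j$ is $\tilde{\mathbb P}$-almost surely good or bad.

At least half the mass of a bad cube lies where $\delta^Ls<J(\xi)\le Ts$. A given $\xi$ satisfies these inequalities for at most $h$ dyadic values of $s$, and lies in one cube of each side. Summing over all dyadic cubes,
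$$\sum_{D\text{ bad}}\mu(D)\le2h. \tag{8}$$

*Step 2: the new ladder.* Each $D\in\mathcal L_j$ generates one point. If $D$ is good, this is the coordinatewise smallest median of $\varphi$ under $\mu(\cdot\mid D^\circ)$. Otherwise it is the image under $\varphi$ of the center of $D$. A heavy cube also generates the images of the centers of its $2^{nh}$ subcubes of side $2^{-h}s$. At most $2^{-nh}\ell_j$ cubes are heavy, so level $j$ generates at most $2\ell_j$ points.

For each point generated by a cube of side $s$, and each dyadic $s'\in[\delta^Ls,2Ts]$, take the cube of side $s'$ containing the point and its $3^n-1$ neighbors. This gives at most $\beta\ell_j/2$ cubes. Let $\mathcal L_j^+$ consist of these and, for $j>1$, the children of $\mathcal L_{j-1}^+$. By induction,
$$|\mathcal L_j^+|\le\beta\ell_j/2+2^n\beta\ell_{j-1}=\beta\ell_j.$$
The bound on the smallest side follows from the construction.

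*Step 3: accuracy.* On $\Omega$, let $\Delta_j$ be the sup-norm distance from $x_{k+L}$ to the nearest point generated by $D_j$. By (5), $\Delta_j\le Ts_j$. So the new ladder covers $x_{k+L}$, and
$$s_j^+\le2\max(\delta^Ls_j,\Delta_j). \tag{9}$$

If $D_j$ is heavy, apply (5) to the center of the subcube containing $x_k$. This gives $\Delta_j\le T2^{-h}s_j\le\delta^Ls_j$.

Suppose $D_j$ is good. In each coordinate, at least half the mass is as far from $x_{k+L}$ as the median is. With (6) and $\nu\le\delta^Ls_j$, we obtain
$$\Delta_j^{2q}\le2\int|x_{k+L}-\varphi(\xi)|^{2q}\mu(d\xi\mid D_j^\circ)\le4\big((\sqrt n+2)\delta^Ls_j\big)^{2q}\int G(\xi)^{2q}\mu(d\xi\mid D_j).$$
The measure $\mu(\cdot\mid D_j)$ is $\mathcal F_k$-measurable, so the last integral has conditional mean at most $c_0$.

Let $F_j$ be the remaining event, on which $D_j$ is bad and not heavy. We have shown that
$$\tilde{\mathbb E}(\Delta_j/s_j)^{2q}\le\big(1+4c_0(\sqrt n+2)^{2q}\big)\delta^{2qL}+T^{2q}\,\tilde{\mathbb P}(F_j). \tag{10}$$

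*Step 4: few levels fail.* Let $\epsilon=M^{-1/2}$. Since $|\mathcal L_j|\le\ell_j$, the event $\mu_j(D_j)<\epsilon/\ell_j$ has probability at most $\epsilon$. A cube that is not heavy and has $\mu_j(D)\ge\epsilon/\ell_j$ satisfies $\mu_j^+(D)\le2^{nh}\mu_j(D)/\epsilon$. Conditioning on $\mathcal Y_{k+L}$ therefore gives
$$\tilde{\mathbb P}(F_j)\le\epsilon+\frac{2^{nh}}\epsilon\,\tilde{\mathbb E}\sum_{D\text{ bad}}\mu_j(D).$$
The cubes $D_1,\dots,D_M$ are distinct and contain $x_k$, so $\sum_j\mu_j(D)\le\mu(D)$. By (8),
$$\frac1M\sum_j\tilde{\mathbb P}(F_j)\le\frac{1+2^{nh+1}h}{\sqrt M}.$$
Choose $M$ so that this is at most $(\delta^L/T)^{2q}$. Then (9) and (10) give (7), with $c_1$ depending only on $n,q,c_0$. ∎

Let $d_k(\ell)$ be the infimum of $\mathbb E\operatorname{dist}(x_k,\mathcal C)^{2q}$ over $\mathcal Y_k$-measurable lists $\mathcal C$ of at most $\ell$ points. It is nonincreasing in $\ell$, and $d_k(1)=e_k$. Since $\mathbb E\nu^{2q}\le L^{2q+1}\sigma$, (5) gives
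$$d_{k+L}(\ell)\le(2\Lambda^L)^{2q}\big(d_k(\ell)+L^{2q+1}\sigma\big). \tag{11}$$

**Lemma 5.** *For every $r_1\in(\delta^{2q},1)$ and $\eta>0$, there are constants $c_2\ge1$ and $\Gamma_N$ such that*
$$d_{k+N}(c_2\exp(\eta N))\le c_2r_1^Ne_k+\Gamma_N\sigma,\qquad N\ge0.$$

*Proof.* Choose $L$ with $\beta\le\exp(\eta L/2)$ and $c_1\delta^{2qL}<r_1^L$, and take $M$ from Lemma 4. By (11), it suffices to treat positive multiples $N$ of $L$. In this proof, $\varphi,J,\nu$ refer to the whole interval $[k,k+N)$. Let $\hat x$ be a $\mathcal Y_k$-measurable estimate, and put
$$H=\lceil N\log_2(\Lambda/\delta)\rceil+1,\qquad\epsilon=2^{-h-2H-M}(2^{-M}\delta^L)^{N/L},\qquad\Theta=|x_k-\hat x|+\nu/\epsilon.$$

For $i\in\mathbb Z$, let $\Omega_i=\{2^{i-H}<\Theta\le2^{i+H}\}\in\mathcal F_k$. Let $\mathcal L_1$ contain the cube of $\hat x$ and its neighbors at each side $2^{i-H},\dots,2^{i+H}$, and obtain the other levels by taking children. This ladder has size $3^n(2H+1)$. On $\Omega_i$ it covers $x_k$ with $S\le2\Theta$.

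Apply Lemma 4 on $N/L$ consecutive blocks. All sides remain at least $2^{i-H-M}(2^{-M}\delta^L)^{N/L}$. Since $\nu\le\epsilon2^{i+H}$ on $\Omega_i$, the noise condition holds each time. Let $\mathcal C_i$ be the centers of the last level of the final ladder. As $s_M\le S$,
$$\mathbb E[\operatorname{dist}(x_{k+N},\mathcal C_i)^{2q}\mathbf 1_{\Omega_i}]\le(2\sqrt n)^{2q}(c_1\delta^{2qL})^{N/L}\,\mathbb E[\Theta^{2q}\mathbf 1_{\Omega_i}].$$

Now form the list $\mathcal C$ from $\varphi(\hat x)$ and, if $J(\hat x)>0$, the points of $\mathcal C_i$ with $i=\lfloor\log_2J(\hat x)\rfloor$. It has at most $1+2^{(n+1)M}3^n(2H+1)\beta^{N/L}$ points.

If $J(\hat x)\le\delta^N\Theta$, then (6) and $\epsilon\le\delta^N$ give $|x_{k+N}-\varphi(\hat x)|\le3G(\hat x)\delta^N\Theta$. Otherwise $\delta^N\Theta<J(\hat x)\le\Lambda^N\Theta$ by (5), so $\Omega_i$ holds for the selected $i$. Each outcome belongs to at most $2H$ of the events $\Omega_i$. Hence
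$$\mathbb E\operatorname{dist}(x_{k+N},\mathcal C)^{2q}\le\Big(3^{2q}c_0\delta^{2qN}+2H(2\sqrt n)^{2q}(c_1\delta^{2qL})^{N/L}\Big)\mathbb E\Theta^{2q}.$$
Finally, $H=O(N)$ and $\mathbb E\Theta^{2q}\le2^{2q}(\mathbb E|x_k-\hat x|^{2q}+\epsilon^{-2q}N^{2q+1}\sigma)$. Take the infimum over $\hat x$. ∎

It remains to reduce a slowly growing list to a single estimate.

**Lemma 6.** *There are positive integers $L,\alpha$ and a constant $c_3$ such that, for every integer $\ell_*\ge1$, the quantity $\Psi_k=\max_{\ell=1,\dots,\ell_*}\ell^\alpha d_k(\ell)$ satisfies*
$$\Psi_{k+L}\le\tfrac12\Psi_k+c_3\ell_*^\alpha\big(d_k(\ell_*)+\sigma\big).$$

*Proof.* Let $\alpha=L^2$, with $L$ chosen below. Given $\ell\le\ell_*$, put $\ell^-=\ell-\lfloor\ell/(2\alpha)\rfloor$. Then $\ell^-\ge1$ and $(\ell^-)^\alpha\ge\ell^\alpha/2$.

Take a coarse list of $\ell^-$ points and a fine list of $2\ell$ points, both $\mathcal Y_k$-measurable. Assign each fine point to its nearest coarse point, its *anchor*. Split the points of each anchor into groups of $4\alpha$ and at most one smaller group. There are at most $\lfloor\ell/(2\alpha)\rfloor+\ell^-=\ell$ groups. From each group, with anchor $a$, select a point $\xi^*$ minimizing $\delta^L|\xi-a|+J(\xi)$, and output $\varphi(\xi^*)$.

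Let $\Delta$ and $\Delta'$ be the distances from $x_k$ to the coarse and fine lists. Consider the group of the fine point $\xi$ nearest to $x_k$. Its anchor satisfies $|\xi-a|\le\Delta+\Delta'$ and $|x_k-a|\le\Delta+2\Delta'$. By the choice of $\xi^*$ and (5),
$$\delta^L|x_k-\xi^*|+J(\xi^*)+\nu\le\delta^L(|x_k-a|+|\xi-a|)+J(\xi)+\nu\le2\delta^L\Delta+4\Lambda^L(\Delta'+\nu).$$
The right side and the group are $\mathcal F_k$-measurable. Summing over the group gives $\mathbb E[G(\xi^*)^{2q}\mid\mathcal F_k]\le4\alpha c_0$. Thus, with $c'=4\cdot12^{2q}c_0$,
$$d_{k+L}(\ell)\le c'\alpha\Big(\delta^{2qL}d_k(\ell^-)+\Lambda^{2qL}d_k(2\ell)+\Lambda^{2qL}L^{2q+1}\sigma\Big).$$

Multiply by $\ell^\alpha$. We have $\ell^\alpha d_k(\ell^-)\le2\Psi_k$. Treating $2\ell\le\ell_*$ and $2\ell>\ell_*$ separately, we also have $\ell^\alpha d_k(2\ell)\le2^{-\alpha}\Psi_k+\ell_*^\alpha d_k(\ell_*)$. The coefficient of $\Psi_k$ is $c'L^2(2\delta^{2qL}+\Lambda^{2qL}2^{-L^2})$, which is at most $1/2$ for large $L$. ∎

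### C. The main result

**Theorem 1.** *Let $\mathcal A$ be compact and convex, let the arrivals be a stationary Markov chain independent of $\zeta$, and fix $q>0$ and $Q,R>0$. The following are equivalent:*

1. *$\rho_q<1$.*
2. *There are $c$ and $r<1$ such that, for every plant of class $\mathcal A$, feedback input, law of $\zeta$, and EKF initialization,*
$$\mathbb E\|P_k\|^q\le c\,(1+r^k\|P_0\|^q)\quad\text{for all }k.$$
3. *There are $c$ and $r<1$ such that, for every plant of class $\mathcal A$, feedback input, and law of $\zeta$ with $e_0,\sigma<\infty$,*
$$e_k\le c\,(r^ke_0+\sigma)\quad\text{for all }k.$$

*If $\rho_q\ge1$, then $\sup_k\mathbb E\|P_k\|^q=\sup_ke_k=\infty$ for a bilinear plant of class $\mathcal A$, under a feedback input and Gaussian white noises with covariances $Q,R$.*

*Proof.* The EKF Jacobians are causal, so Lemma 1 gives 1) ⇒ 2).

For 1) ⇒ 3), take $L,\alpha$ from Lemma 6. Choose $r_1$ with $\max(\delta^{2q},2^{-1/L})<r_1<1$, and then $\eta>0$ with $r_2:=r_1\exp(\alpha\eta)<1$. Let $N$ be a positive multiple of $L$, and set $\ell_*=\lceil c_2\exp(\eta N)\rceil$. Iterate Lemma 6 from $\Psi_k\le\ell_*^\alpha e_k$, bounding each $d_{k+iL}(\ell_*)$ by Lemma 5:
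$$e_{k+N}\le\Psi_{k+N}\le\ell_*^\alpha\Big(r_1^Ne_k+c_3\sum_{i<N/L}r_1^{N-(i+1)L}\big(c_2r_1^{iL}e_k+(\Gamma_{iL}+1)\sigma\big)\Big).$$
The right side is at most $c_4Nr_2^Ne_k+\Gamma_N'\sigma$, with $c_4$ independent of $N$. Fix $N$ with $c_4Nr_2^N\le1/2$ and iterate. Inequality (11) covers the intermediate times.

Now let $\rho_q\ge1$. Take $f(x,u)=ux$ with matrix-valued input $u\in\mathcal A$, and use the strategy of Lemma 2 as feedback. Let $x_0$ and the noises be independent and Gaussian, matching the EKF initialization and tuning. Given $\mathcal Y_k$, the state is then Gaussian with covariance $P_k$. Projecting on a leading eigenvector gives
$$e_k\ge\mathbb E\|P_k\|^q\cdot\inf_{a\in\mathbb R}\mathbb E|g-a|^{2q},$$
where $g$ is standard normal and the infimum is positive. Both sequences are unbounded, so 2) and 3) fail. ∎

*Remark 2.* Statement 3) concerns the optimal estimator, which knows the plant and the noise law. We do not claim that the EKF estimate achieves this bound. Necessity is for the class, and an individual plant may tolerate more losses.

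### D. Bernoulli channels

In the Bernoulli case, a vector $z$ escapes detection with probability $\pi(z)=\prod_{i:\,C_iz\ne0}(1-\lambda_i)$. Recursion (3) becomes $\bar W_{N+1}(z)=\pi(z)\max_A\bar W_N(Az)$. Put
$$\bar b_N=\max\Big\{|z_N|^{2q}\prod_{k<N}\pi(z_k):\ |z_0|=1,\ z_{k+1}=A_kz_k,\ A_k\in\mathcal A\Big\}. \tag{12}$$
This sequence is submultiplicative and $p_*b_N\le\bar b_N\le b_N$. Hence $\rho_q=\lim\bar b_N^{1/N}=\inf\bar b_N^{1/N}$.

The hypothesis of [1, Theorem 1], imposed on all of $\mathcal A$, asks for one $P>0$ such that every $A\in\mathcal A$ admits gains $K_\gamma$ with
$$P>\sum_\gamma\mathbb P(\gamma_0=\gamma)\Big((A+K_\gamma C^\gamma)P(A+K_\gamma C^\gamma)^\top+Q+K_\gamma R^\gamma K_\gamma^\top\Big). \tag{13}$$

**Proposition 1.** *In the Bernoulli case, (13) implies $\rho_1<1$. It therefore bounds both the mean EKF covariance and the optimal mean-square error.*

*Proof.* Write $|z|_P^2=z^\top P^{-1}z$. If $|z|_P=1$, then $zz^\top\le P$. Keeping the patterns with $C^\gamma z=0$ in (13) gives $\pi(z)Azz^\top A^\top\le P-Q\le(1-\kappa/\|P\|)P$. Hence, for all $z$,
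$$\pi(z)|Az|_P^2\le(1-\kappa/\|P\|)\,|z|_P^2. \tag{14}$$
Iterating (14) in (12) proves the claim. ∎

The counterexample in Theorem 1 has a multiplicative input. The next result shows that the condition can be exact within the additive-input model of [1] as well.

**Proposition 2.** *In the Bernoulli case, if $\mathcal A$ has nonempty interior, statements 1)–3) remain equivalent when restricted to smooth plants $x_{k+1}=f(x_k)+w_k$.*

*Proof.* Let $\rho_q\ge1$. Fix $N$ and a maximizer $(A_k,z_k)$ of (12), whose value is at least 1. Choose interior matrices $\bar A_k$ close to $A_k$. Choose also an invertible interior matrix $A_\circ$ with no root of unity as an eigenvalue. For $\bar x_0\ne0$, the points $\bar x_k=A_\circ^k\bar x_0$ are distinct. Set
$$f(x)=A_\circ x+\sum_{k<N}\chi(|x-\bar x_k|)(\bar A_k-A_\circ)(x-\bar x_k).$$
Here $\chi$ is a smooth, compactly supported cutoff with values in $[0,1]$, equal to 1 on $[0,1+\max|z_k|]$. Letting it vary slowly in $\log t$ makes $\sup|t\chi'(t)|$ arbitrarily small.

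For large $|\bar x_0|$ the supports are disjoint. The Jacobian of $f$ is then arbitrarily close to the segments $[A_\circ,\bar A_k]$, so it lies in $\mathcal A$.

With zero noise and state and estimate both starting at $\bar x_0$, the EKF uses the matrices $\bar A_k$. For $P_0=\tau I$, the matrices $A_k$ would give $\mathbb E\|P_N\|^q\ge\tau^q$, by the rank-one bound in the proof of Lemma 2. Close enough $\bar A_k$ give at least $\tau^q/2$. For large $N$ and $\tau$, this contradicts 2).

Next let the state follow $\bar x_k\pm z_k$, with a fair random sign and no measurement noise. The required process noise $\pm(A_k-\bar A_k)z_k$ is arbitrarily small, and $e_0\le1$. With probability $\prod\pi(z_k)$, both signs produce the same data. So $e_N\ge\bar b_N/2\ge1/2$, which contradicts 3) for large $N$. ∎

For polytopes, the condition can be certified by path-dependent LMIs, in the spirit of [15]. Put $\omega_\gamma=\prod_{i:\,\gamma_i=0}(1-\lambda_i)$, and define $\Phi_{N,0}$, $O$ and $\Pi$ as in the proof of Lemma 1.

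**Proposition 3.** *In the Bernoulli case, let $\mathcal A$ be a polytope. Then $\rho_q<1$ if and only if there are $N\ge1$ and a finite cover of $\mathcal A$ by subpolytopes with the following property. For all $\gamma_0,\dots,\gamma_{N-1}\in\{0,1\}^m$ and every sequence of $N$ subpolytopes, some matrix $Z$ satisfies*
$$\begin{pmatrix}I&(\omega_{\gamma_0}\cdots\omega_{\gamma_{N-1}})^{1/(2q)}\Phi_{N,0}+ZO\\(*)&I\end{pmatrix}>0 \tag{15}$$
*whenever each $A_k$ is a vertex of the $k$th subpolytope. Here $(*)$ is the transposed block.*

*Proof.* Write $\omega$ for the scalar factor in (15). Since $\pi(z)=\max\{\omega_\gamma:C^\gamma z=0\}$, the number $\bar b_N$ is the maximum of $\|\omega\Phi_{N,0}\Pi\|^{2q}$ over patterns and matrices.

Inequality (15) is affine in each $A_k$ separately, so it extends from the vertices to the subpolytopes. It says that $\|\omega\Phi_{N,0}+ZO\|<1$. As $O\Pi=0$, this yields $\bar b_N<1$.

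Conversely, choose $N$ with $\bar b_N<1$ and fix the patterns. At any point of $\mathcal A^N$, the choice $Z=-\omega\Phi_{N,0}O^\dagger$ satisfies (15). The same $Z$ works in a neighborhood. By the Lebesgue number lemma, every sufficiently fine cover works for all of the finitely many pattern sequences. ∎

## III. Multi-Channel Scheduling

Suppose the estimator reads channel $i$ at random with probability $\lambda_i$, independently across channels and times. Theorem 1 identifies the admissible rates, and their set has a simple shape.

**Proposition 4.** *In the Bernoulli case, $\{\lambda:\rho_q<1\}$ is open in $[0,1]^m$ and is preserved when any rate increases. In the coordinates $\theta_i=-\log(1-\lambda_i)$, its part with all $\lambda_i<1$ equals $q\mathcal K$, where $\mathcal K$ is convex and independent of $q$.*

*Proof.* Group the trajectories in (12) by the numbers $n_i$ of times at which $C_iz_k\ne0$. Then $\bar b_N$ is a maximum of finitely many terms $g^{2q}\prod_i(1-\lambda_i)^{n_i}$, with $g$ independent of $q$ and $\lambda$. So $\bar b_N$ is continuous and nonincreasing in $\lambda$. The first two claims follow because the set equals $\bigcup_N\{\bar b_N<1\}$.

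Moreover, $\log\bar b_N$ is a maximum of linear functions of $(q,\theta)$. Hence $\log\rho_q$ is convex and positively homogeneous in $(q,\theta)$, with the value $-\infty$ allowed. ∎

For two channels, the worst case over the class thus has a sharp transition curve, although an individual plant need not have one [1, Remark 2]. The usage cost of [1] becomes $\sum_i\exp(\exp\theta_i)$. Minimizing it subject to $\rho_q\le\bar\rho$, for a chosen $\bar\rho<1$, is a convex problem.

*Remark 3.* Random reading cannot always be replaced by reading with period $\lfloor1/\lambda_i\rfloor$. Take one channel with $C=(1\ \ 0)$ and $A=\left(\begin{smallmatrix}0&1\\1.2&0\end{smallmatrix}\right)$. Then $\rho_1=1.2\sqrt{1-\lambda}$, which is below 1 at $\lambda=1/2$. But $A^2=1.2I$, so reading every second step leaves an unstable direction unobserved.

## IV. Examples

### A. A plant beyond the quadratic condition

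Let $f(x)=(x_2,\ a\sin x_2)^\top$ with $a\ge1$, and let two Bernoulli channels measure $x_1$. The Jacobians are $\left(\begin{smallmatrix}0&1\\0&t\end{smallmatrix}\right)$ with $|t|\le a$.

If $z_N\ne0$, the first coordinate of $z_k$ is nonzero for $1\le k\le N$. The maximum in (12) is therefore attained at $z_0=(0,1)^\top$ and $t\equiv a$, which gives
$$\rho_q=a^{2q}(1-\lambda_1)(1-\lambda_2).$$

In contrast, (13) fails at every pair of rates, including $(1,1)$. Indeed, (14) would make both $(1,1)^\top$ and $(1,-1)^\top$ shorter than $(0,1)^\top$ in the norm $|\cdot|_P$. Their difference is $2(0,1)^\top$, which contradicts the triangle inequality.

### B. A vehicle model

Consider the five-degree-of-freedom model of [1, Section IV-B], with Bernoulli channels. Channel 1 measures angles and velocities, and channel 2 measures positions. To make the Jacobian globally bounded, let the velocities enter the position and angle equations through a smooth saturation that vanishes at zero. Let $\mathcal A$ be the closed convex hull of the Jacobians.

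Order the state as positions, yaw, roll, velocities, accelerations. All matrices in $\mathcal A$ are then unit upper triangular, so their products grow polynomially. If $Cz_k=Cz_{k+1}=0$, the accelerations vanish too, and $z_k=0$. Thus (12) gives
$$\rho_q\le\sqrt{1-\min(\lambda_1,\lambda_2)}.$$

If $\lambda_2=0$, a constant position offset stays hidden. If $\lambda_1=0$, so does a constant yaw offset at rest. The admissible set is therefore exactly $(0,1]^2$ for every $q$.

### C. A channel with memory

With Markov losses, testing deterministic Jacobian sequences is not enough. Take $q=1$, one channel that keeps its state with probability $3/4$, $C=(1\ \ 0)$, and
$$A(t)=\begin{pmatrix}0&t\\\sqrt{1.5}&(1-t)\sqrt{0.9}\end{pmatrix},\qquad t\in[0,1].$$

For a deterministic sequence $t_k$, use $K=-(1,0)^\top$ in (2). The error matrices are $A(t_k)\operatorname{diag}(1-\gamma_k,1)$. The mean square of their product applied to a vector is convex in each $t_k$, so it suffices to consider $t_k\in\{0,1\}$.

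Coordinate vectors then stay on the axes, and visits to the first axis are at least two steps apart. A loss at one visit is followed by a loss at the next with probability at most $5/8$. Each visit after the first thus contributes a factor at most $1.5\cdot5/8=15/16$. Each step that stays on the second axis contributes $0.9$. The products decay exponentially in mean square, so $\mathbb EP_k$ is bounded for every deterministic sequence.

Now use the strategy $t_k=1-\gamma_k$, starting on the second axis at a loss. Until the next loss on that axis, the hidden mean square is multiplied by
$$\frac34\cdot\frac32\left(\frac34+\frac1{16}\cdot\frac{0.9}{1-\frac34\cdot0.9}\right)=\frac{27}{26}>1.$$
Hence $\sum_Nb_N=\infty$ and $\rho_1\ge1$.

## V. Conclusions

For linear sensors, Jacobians in a compact convex set, and stationary Markov losses, the condition $\rho_q<1$ decides worst-case boundedness of both the EKF covariance and the optimal estimation error, including on the boundary. The estimator used in the proof is not designed for implementation, and its constants are large. It remains open whether an inexpensive recursive filter attains the same threshold, and how to compute the threshold of an individual plant.
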